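# The Price of Fairness Along Every Identifiable Pathway in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal fairness constraints separate direct, indirect and spurious effects so that opposite effects cannot hide one another. With $k$ ordered mediators, the same concern leads to exponentially many constraints. We determine what they cost a contextual bandit learner. We assume a binary protected attribute, a known finite context law with propensities in $[\eta,1-\eta]$, a known reward class, and the existence of a fair policy.

For each context law and long horizons $T$, the worst-case regret plus violation is $\mathrm{Cap}^{1/3}T^{2/3}$, up to a factor depending on the numbers of decisions and reward functions and on $\log T$. Here $\mathrm{Cap}$ measures how well one exploration distribution can cover all counterfactual worlds. Our main theorem computes its worst-case value exactly. It is bounded independently of $k$ if and only if

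$$\eta>\eta_c=\big(1+3e^{\sqrt2\arctan\sqrt2}\big)^{-1}\approx0.0795,$$

and it can grow exponentially in $k$ when $\eta<\eta_c$.

We also find the minimax exponent of $T$ over all $k$. If the learner may pay to test profiles of its choice, the exponent is $2/3$ for $\eta\ge\eta_c$ and is given by an explicit equation below $\eta_c$. If it sees only arriving individuals, the exponent is $\max\{2/3,1-2\eta\}$.

## 1. Introduction

Two groups can have equal average outcomes because nothing discriminates between them, or because two mechanisms offset each other. Causal fairness analysis separates these cases by decomposing a disparity into direct, indirect and spurious effects (Zhang & Bareinboim, 2018). Chen et al. (2026) imposed these three effects as constraints in contextual bandits and proved sublinear regret and violation. They also observed (Discussion 1) that several mediators can cancel inside the indirect effect.

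Removing this cancellation changes the problem. The effect through one mediator depends on the attribute value supplied to each of the others. With $k$ mediators there are $2^{k+1}$ counterfactual laws of the features, which we call *worlds*, and $(k+2)!$ orders in which to decompose the disparity. Exploration is costly, and it must now cover every world. We ask whether its price stays bounded as the decomposition becomes finer.

Under Assumptions 1–3 (known context law with overlap $\eta$, known reward class, feasibility), our contributions are as follows.

1. We show that the coefficient of $T^{2/3}$ is governed by one quantity, the *pathway capacity* of the context law (Theorem 1).
2. We compute the largest possible capacity over all numbers and types of mediators, and give an explicit exploration design that guarantees this value (Theorem 2). It is finite exactly when $\eta>\eta_c$. At $\eta=0.1$, one design gives every world importance weights with second moment below $15.5$.
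3. We determine the minimax exponent of $T$, uniformly in $k$, with and without paid tests (Theorem 3). With paid tests, a fixed number of constraints always allows the exponent $2/3$. The full family allows it exactly when $\eta\ge\eta_c$.

**Table 1.** Leading terms of regret plus violation. $K$ is the number of decisions and $\Lambda=O(K\log(2|\mathcal F|T))$ for a reward class $\mathcal F$. In the earlier results, $\gamma_1\le1/|\mathcal X|$ is the least context probability, $n$ is a dimension, and $\kappa,\gamma_2,V_\star$ are curvature and covariance parameters. The logistic results assume a covariance condition instead of overlap.

| Setting | Constraints | Result | Bound |
|---|---|---|---|
| Tabular | 3 | Chen et al. (2026) | $\tilde O(K\sqrt{\lvert\mathcal X\rvert/\gamma_1}\,T^{2/3})$ |
| Logistic | 3 | Chen et al. (2026) | $\tilde O((n\kappa/\gamma_2)^{1/3}T^{2/3})$ |
| Logistic | 1 | Huh et al. (2026) | $\tilde\Theta((V_\star\min\{\log K,n\})^{1/3}T^{2/3})$ |
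| Fixed context law | All | Theorem 1 | $O((\mathrm{Cap}_2\,\Lambda)^{1/3}T^{2/3})$ |
| Any $k$, paid tests | All | Theorem 3(a) | $\Lambda^{1/3}T^{1/(1+\gamma_\eta)+o(1)}$ |
| Any $k$, arrivals only | All | Theorem 3(b) | $O_\eta(\Lambda^{1/3}T^{\max\{2/3,1-2\eta\}})$ |

### 1.1. Related Works

Chen et al. (2025; 2026) study bandits with one and with three counterfactual constraints. We use the optimistic feasible sets of the latter paper. Huh et al. (2026) prove that $T^{2/3}$ is necessary for one constraint, and our reduction to testing uses the same tension between informative and rewarding decisions. These works do not study growth in the number of mediators.

Effects through ordered mediators were identified by Avin et al. (2005) and Daniel et al. (2015). Zhou (2022) gives efficient estimators for fixed $k$. D'Amour et al. (2021) show how strongly overlap restricts the two observed laws in high dimension.

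Our capacity is an exponentiated Rényi information radius (Sibson, 1969; Csiszár, 1995). Related design criteria appear in Lattimore et al. (2016) and Eldowa et al. (2024). Its exact value under overlap is, to our knowledge, new. We bound it by the special-function method of Burkholder (1984). The packing in Proposition 2 is inspired by coding above capacity (Arimoto, 1973; Dueck & Körner, 1979).

**Preliminaries.** Logarithms are natural. For $\alpha\in(1,2]$ we write $\gamma=1-1/\alpha\in(0,1/2]$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on their subscripts.

## 2. Problem Formulation

### 2.1. Decomposition Along Every Pathway

In round $t$ the learner observes an independent context $X_t=(A_t,Z_t)\sim P$. The protected attribute $A$ is binary. The profile $Z=(Z^0,\dots,Z^k)=(W,M_1,\dots,M_k)$ consists of a confounder and $k$ causally ordered mediators, and has finite support $\mathcal Z$. The learner draws one of $K$ decisions from a distribution $\pi_t$. It receives a reward in $[0,1]$ from a fixed conditional law with unknown mean $\mu(X_t,d_t)$.

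**Example 1.** A job platform records each applicant's schooling, internships, referrals and earlier offers. A group may be helped at one stage and harmed at another. The harm through referrals may appear only among applicants with the other group's schooling. An aggregate indirect effect can miss both patterns.

**Definition 1 (Worlds and effects).** For $s\in\{0,1\}^{k+1}$ and $a\in\{0,1\}$, let

$$Q_s(z)=\prod_{j=0}^kP(z^j\mid A=s_j,z^{<j}),\qquad \psi_{s,a}(d)=\sum_zQ_s(z)\,\mu(a,z,d).$$

A *pathway effect* is a difference $\Delta_i(d)=\psi_{s,a}(d)-\psi_{s',a'}(d)$, indexed by $i=(s,a,s',a')$.

Under the usual independence assumptions, $\psi_{s,a}(d)$ is the mean outcome in group $s_0$ when mediator $j$ is supplied with attribute $s_j$ and the outcome is supplied with $a$ (Zhou, 2022, Theorem 1, conditionally on $W$). We use only the displayed formula.

For $k=1$ and $a'=1-a$, the direct, indirect and spurious constraints of Chen et al. (2026) concern

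$$\psi_{(a,a),a'}-\psi_{(a,a),a},\qquad\psi_{(a,a),a'}-\psi_{(a,a'),a'},\qquad\psi_{(a,a'),a'}-\psi_{(a',a'),a'}.$$

### 2.2. Constrained Learning

Each effect has a known threshold $c_i(x)\in[0,1]$. A threshold of $1$ switches the constraint off. The fair policies at context $x$ are

$$\Pi^f_x=\{\pi:\langle\pi,|\Delta_i|\rangle\le c_i(x)\text{ for all }i\}.$$

We call the interaction above the **arrival protocol**. In the **audit protocol**, the learner may also test one pair $(x,d)$ of its choice per round, observing an independent reward at cost $1$. This models correspondence tests (Bertrand & Mullainathan, 2004). Regret and violation are

$$R(T)=\mathbb E\sum_{t=1}^T\Big[\max_{\pi\in\Pi^f_{X_t}}\langle\pi-\pi_t,\mu(X_t,\cdot)\rangle\Big]_++\mathbb E[\text{number of audits}],$$

$$V(T)=\mathbb E\sum_{t=1}^T\max_i\big[\langle\pi_t,|\Delta_i|\rangle-c_i(X_t)\big]_+ .$$

The loss is $L(T)=R(T)+V(T)$, for $T\ge2$.

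**Assumption 1 (Context statistics and overlap).** $P$ is known, and $\eta\le P(A=1\mid Z)\le1-\eta$ for some $\eta\in(0,1/2)$. We write $h=\log\frac{1-\eta}{\eta}$.

**Assumption 2 (Reward class).** A known finite class $\mathcal F$ of $[0,1]$-valued functions contains some $f^*$ with $\|f^*-\mu\|_\infty\le1/T$. We write $\Lambda=4K(2+\log(|\mathcal F|T))$.

**Assumption 3 (Feasibility).** Every $\Pi_x^f$ is nonempty.

Under Assumption 1, all worlds have support $\mathcal Z$. Assumption 2 covers bounded $n$-dimensional logistic models, with $\log|\mathcal F|$ of order $n\log T$. We need neither Slater's condition nor a lower bound on context probabilities.

## 3. Contextual Bandits with Constraints on Every Pathway

**Definition 2 (Pathway capacity).** A *design* is a positive distribution $\nu$ on $\mathcal Z$. For $\alpha\in(1,2]$,

$$\mathrm{Cap}_\alpha(P)=\min_\nu\max_s\sum_zQ_s(z)^\alpha\,\nu(z)^{1-\alpha}.$$

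Thus $\mathrm{Cap}_2$ is the smallest second moment of the importance weights that one design can guarantee for all worlds.

### 3.1. Online Learning Algorithm

The algorithm takes a design $\nu$ and a number $S\ge1$ such that

$$\sum_zQ_s(z)^\alpha\nu(z)^{1-\alpha}\le S^\alpha\quad\text{for all }s.\tag{1}$$

In the arrival protocol, some profiles may occur less often than the design requests. To account for them, put $\chi=\max_s\sum_zQ_s(z)^2/P(z)$, $\bar\eta=\min\{\eta,1/6\}$ and

$$\Psi(y)=\min\big\{\sqrt{\chi y/\eta},\ 4(y/\eta)^{2\bar\eta}\big\}.$$

In the audit protocol put $\Psi=0$. The exploration rate and the bonus are

$$\beta=\min\big\{1,\ (S\Lambda^\gamma T)^{1/(1+\gamma)}/T\big\},\qquad b_n=S\Big(\frac{4\Lambda}{\beta n}\Big)^\gamma+\Psi(\Lambda/n).$$

**Algorithm 1 (Design-based exploration).**

1. Set $\bar\nu(a,z)=P(a,z)/2+\nu(z)/4$. Set $\omega=\beta\bar\nu$ in the audit protocol and $\omega=\min\{P,\beta\bar\nu\}$ in the arrival protocol. Initialize each $\hat\pi_x$ as uniform.
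2. For $n=1,2,4,\dots$, run an epoch of $n$ rounds, stopping at time $T$.
   - *Arrival protocol.* With probability $\omega(X_t)/P(X_t)$, play a uniform decision and record the observation. Otherwise play $\hat\pi_{X_t}$.
   - *Audit protocol.* Play $\hat\pi_{X_t}$. With probability $\beta$, also audit $x\sim\bar\nu$ with a uniform decision and record the observation.
3. After each epoch, fit $\hat\mu\in\mathcal F$ by least squares on that epoch's records, and compute the plug-in effects $\hat\Delta_i$.
4. For the next epoch, let $\hat\pi_x$ maximize $\langle\pi,\hat\mu(x,\cdot)\rangle$ subject to $\langle\pi,|\hat\Delta_i|\rangle\le c_i(x)+2b_n$ for all $i$. If this set is empty, use the uniform policy.

### 3.2. Regret and Constraint Violation Bounds

**Theorem 1.**

(a) Under Assumptions 1–3 and (1), Algorithm 1 satisfies

$$L(T)=O\big((S\Lambda^\gamma T)^{1/(1+\gamma)}+T\,\Psi(\Lambda/T)\big).$$

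With $\alpha=2$ and an optimal design, in either protocol,

$$L(T)=O\big((\mathrm{Cap}_2(P)\,\Lambda)^{1/3}T^{2/3}+\sqrt{\chi\Lambda T/\eta}\big).$$

(b) Let $P$ satisfy Assumption 1, and let $T$ be large enough in terms of $P$. There is a class $\mathcal F$ of at most $2^{k+1}+1$ feasible instances, with $K=2$ and all thresholds $1/4$, such that every learner in either protocol has

$$\max_{\mu\in\mathcal F}L(T)\ge\mathrm{Cap}_2(P)^{1/3}\,T^{2/3}/320.$$

See Appendix A for the proof.

**Remark 1.** Part (a) needs (1) only for worlds that occur in active constraints. If there are $N$ such worlds, their uniform mixture gives $S^2=N$ for $\alpha=2$. This is adequate for three constraints, but exponential in $k$ for all pathways.

## 4. Pathway Capacity under Overlap

For $\alpha\in(1,2]$ define

$$h_1(\alpha)=\frac2{\sqrt\alpha}\arctan\sqrt\alpha,\qquad h_*(\alpha)=h_1(\alpha)+\log\frac{\alpha+1}{\alpha-1}.$$

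Both decrease strictly in $\alpha$, and $h_*(\alpha)\to\infty$ as $\alpha\downarrow1$. Define the even function

$$u_\alpha(\xi)=\begin{cases}\cos^\gamma(\sqrt\alpha\,\xi/2),&|\xi|\le h_1,\\[2pt]\tfrac12(1+\alpha)^{-\gamma/2}\big(\alpha+1-(\alpha-1)e^{|\xi|-h_1}\big),&|\xi|\ge h_1.\end{cases}$$

It decreases in $|\xi|$, equals $1$ at the origin and vanishes at $h_*(\alpha)$.

### 4.1. An Optimal Design

Suppose $h<h_*(\alpha)$. We build $\nu$ one coordinate at a time. Given a prefix $z^{<j}$, let $p_a(y)=P(Z^j=y\mid A=a,z^{<j})$. Let $\xi_y$ be the log-odds of $A=1$ given $(z^{<j},y)$. On the common support of $p_0$ and $p_1$, set

$$\nu(y\mid z^{<j})\ \propto\ \big(\lambda p_1(y)^\alpha+(1-\lambda)p_0(y)^\alpha\big)^{1/\alpha}u_\alpha(\xi_y),\tag{2}$$

where $\lambda\in[0,1]$ maximizes the sum of the right side over $y$. Sampling a profile takes $k+1$ one-dimensional concave maximizations and no enumeration of worlds.

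**Proposition 1.** Under Assumption 1 with $h<h_*(\alpha)$, the design (2) satisfies (1) with $S=1/u_\alpha(h)$.

Our main result is that this guarantee cannot be improved.

**Theorem 2.** Let $\alpha\in(1,2]$. Over all $k$, all finite alphabets and all $P$ satisfying Assumption 1,

$$\sup\mathrm{Cap}_\alpha(P)=\begin{cases}u_\alpha(h)^{-\alpha},&h<h_*(\alpha),\\ \infty,&h\ge h_*(\alpha).\end{cases}$$

If $h>h_*(\alpha)$, there are laws with $k$ binary mediators whose capacity grows exponentially in $k$. In particular, with $h_1=\sqrt2\arctan\sqrt2$,

$$\sup\mathrm{Cap}_2(P)=\begin{cases}\sec(h/\sqrt2),&h\le h_1,\\ 4\sqrt3\,(3-e^{h-h_1})^{-2},&h_1\le h<h_1+\log3,\\ \infty,&h\ge h_1+\log 3,\text{ that is, }\eta\le\eta_c.\end{cases}$$

**Remark 2.** The supremum of $\mathrm{Cap}_2$ is about $1.40$ at $\eta=0.25$ and $15.47$ at $\eta=0.1$. The design is also useful without a reward class. An audit of $(a,Z,d)$ with $Z\sim\nu$ gives an unbiased estimate $YQ_s(Z)/\nu(Z)$ of $\psi_{s,a}(d)$ for every $s$. For $\eta>\eta_c$, medians of means and a union bound therefore estimate all pathway effects within $\varepsilon$, with probability $0.99$, from $O_\eta(K(k+\log 2K)/\varepsilon^2)$ audits.

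### 4.2. Minimax Regret and Violation for Any Number of Mediators

When overlap is weak, different worlds can put substantial mass on nearly disjoint sets of profiles. No small sample visits all of these sets.

**Proposition 2.** Suppose $h>h_*(\alpha)$ and $r\ge1$. There are a law satisfying Assumption 1 with $O_{\eta,\alpha}(\log2r)$ binary mediators, a distribution $\rho$ on worlds, and sets $E_s\subseteq\mathcal Z$ such that

$$Q_s(E_s)=\Omega_{\eta,\alpha}(r^{-\gamma})\ \text{ for all }s\in\operatorname{supp}\rho,\qquad\rho\{s:z\in E_s\}\le1/r\ \text{ for all }z.$$

Put $\gamma_\eta=1/2$ for $\eta\ge\eta_c$. For $\eta<\eta_c$, put $\gamma_\eta=1-1/\alpha$, where $\alpha\in(1,2)$ is the unique solution of

$$\log\frac{1-\eta}\eta=\frac2{\sqrt\alpha}\arctan\sqrt\alpha+\log\frac{\alpha+1}{\alpha-1}.$$

**Theorem 3.** Fix $\eta$ and consider problems satisfying Assumptions 1–3.

(a) *Audit protocol.* For each $\gamma\in(0,\gamma_\eta)$, and for $\gamma=1/2$ when $\eta>\eta_c$, Algorithm 1 with design (2) has

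$$L(T)=O_{\eta,\gamma}\big(\Lambda^{1/3}T^{1/(1+\gamma)}\big).$$

For each $\gamma'>\gamma_\eta$ and each $T$, there is a problem with $K=2$ and $k,\log|\mathcal F|=O_{\eta,\gamma'}(\log T)$ on which every learner has worst-case loss $\Omega_{\eta,\gamma'}(T^{1/(1+\gamma')})$.

(b) *Arrival protocol.* Algorithm 1 with design (2) and $\gamma=2\bar\eta/(1-2\bar\eta)$ has

$$L(T)=O_\eta\big(\Lambda^{1/3}T^{\max\{2/3,\,1-2\eta\}}\big).$$

For each $T$, there is a problem with $K=|\mathcal F|=2$ and $k=O(\log^{3/2}T)$ on which every learner has worst-case loss $\Omega(T^{\max\{2/3,1-2\eta\}})$.

See Appendix B for the proofs of this section.

**Remark 3.** These upper bounds depend on $k$ and the alphabets only through $\log|\mathcal F|$. At $\eta=0.05$, the exponent is about $0.73$ with audits and $0.9$ without. As $\eta\to0$, we have $\gamma_\eta\sim2e^{\pi/2}\eta$.

## 5. Conclusion

Fairness along all identifiable pathways has an exploration cost bounded independently of the number of mediators when $\eta>\eta_c$. Below $\eta_c$ the cost can be exponential, even if the learner chooses whom to test.

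The results have three limitations. The context law is assumed known. The design is efficient to sample, but Algorithm 1 evaluates every active constraint and need not run in time polynomial in $k$. Finally, the horizon at which the leading term of Theorem 1 dominates can depend on $k$; Theorem 3 gives the uniform statements.

## A. Proofs for Section 3

### A.1. Upper Bound

**Lemma 1.** After an epoch of length $n$, with probability at least $1-1/T$,

$$\sum_{x,d}\omega(x)\,(\hat\mu-\mu)^2(x,d)\le\Lambda/n.$$

*Proof.* Each round independently produces a record at $(x,d)$ with probability $\omega(x)/K$. Fix $f\in\mathcal F$. Put $g=f-\mu$ and $\sigma_f^2=\sum_{x,d}\omega g^2/K$. Let $U=(f-Y)^2-(\mu-Y)^2=g^2-2g(Y-\mu)$ on a record, and $U=0$ otherwise.

On a record, Hoeffding's lemma gives $\mathbb E[e^{-U}\mid x,d]\le e^{-g^2/2}\le1-g^2/4$. Hence $\mathbb Ee^{-U}\le e^{-\sigma_f^2/4}$. By Markov's inequality and a union bound, with probability at least $1-1/T$, every $f$ satisfies

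$$\sum U\ge n\sigma_f^2/4-\log(|\mathcal F|T).$$

The sum for $\hat\mu$ is at most the sum for $f^*$, which is at most $2n/T\le2$. ∎

The next lemma is needed only in the arrival protocol. Its tail estimate uses Burkholder's function in the integral form found in Osękowski (2012).

**Lemma 2.** If $g:\mathcal Z\to[0,1]$ and $\mathbb E_Pg^2\le y$, then $\mathbb E_{Q_s}g\le\min\{\sqrt{\chi y},\,4y^{2\bar\eta}\}$ for every $s$.

*Proof.* The first bound is Cauchy–Schwarz. For the second, put $p=1/(1-2\bar\eta)\le3/2$ and $B=(p+1)/(p-1)=(1-\bar\eta)/\bar\eta$.

Under $Q_s$, the ratios $\ell^a_j=P(A=a,z^{\le j})/Q_s(z^{\le j})$ are martingales starting at $P(A=a)$. At step $j$, the ratio with $a=s_j$ does not move. By overlap, the two ratios stay within a factor $B$ of each other.

For a positive pair with minimum $\ell_-$ and maximum $\ell_+$, let $\phi_t=(t-\ell_-)_+(t-\ell_+)$. Fix one coordinate at $b$ and call the other $x$. Then $\phi_t=(t-b)(t-x)$ if $b<t$, and $\phi_t=(t-b)(t-x)_+$ otherwise. Both are concave in $x$. So for $\tau>0$,

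$$G=\int_\tau^\infty\phi_t\,t^{-p-2}\,dt,$$

evaluated along $(\ell_j^0,\ell_j^1)$, is a supermartingale. With $I=\int_1^\infty(t-1)^2t^{-p-2}dt$, we have three bounds.

- If $\ell_+\le\tau$, then $G\ge I\tau^{1-p}$.
- If $\ell_+>\tau$, then $\phi_t\le0$ for $t<\tau$. Hence $G\ge\int_0^\infty\phi_tt^{-p-2}dt=\ell_-^{-p}(B\ell_--\ell_+)/(p(p+1))\ge0$.
- Initially the coordinates sum to $1$. Hence $\phi_t\le(t-\frac12)_+^2$ and $G\le2^{p-1}I$.

It follows that the final pair satisfies $Q_s(\ell_+\le\tau)\le(2\tau)^{p-1}$. The weight $H=Q_s/P=1/(\ell_k^0+\ell_k^1)$ therefore satisfies $Q_s(H\ge t)\le(2/t)^{p-1}$. Splitting at $H=t$ and using Cauchy–Schwarz,

$$\mathbb E_{Q_s}g\le Q_s(H>t)+\sqrt{y\,\mathbb E_{Q_s}[H;H\le t]}\le(2/t)^{p-1}+\sqrt{\frac{2^{p-1}t^{2-p}y}{2-p}}.$$

Taking $t=y^{-1/p}$ gives at most $(2^{1/2}+2^{3/4})y^{1-1/p}\le4y^{2\bar\eta}$. ∎

**Proof of Theorem 1(a).** Work on the event of Lemma 1. Fix $a,d$ and let $g(z)=|\hat\mu-\mu|(a,z,d)$. Write $g=g_1+g_2$, where $g_1$ is the restriction of $g$ to profiles with $\omega(a,z)=\beta\bar\nu(a,z)$.

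On those profiles $\omega\ge\beta\nu/4$. Hölder's inequality, (1) and $1/\gamma\ge2$ give

$$\mathbb E_{Q_s}g_1\le S(\mathbb E_\nu g_1^{1/\gamma})^\gamma\le S\big(4\Lambda/(\beta n)\big)^\gamma.$$

In the audit protocol $g_2=0$. Otherwise $\omega(a,z)=P(a,z)\ge\eta P(z)$ on its support, and Lemma 2 gives $\mathbb E_{Q_s}g_2\le\Psi(\Lambda/n)$. Thus $|\hat\Delta_i-\Delta_i|\le2b_n$ for all effects at once.

It follows that every fair policy is feasible in step 4, and that $\hat\pi_x$ violates each constraint by at most $4b_n$. Its regret at $x$ is at most $2\max_d|\hat\mu-\mu|(x,d)$. Since $\omega\ge\beta P/2$, its expected regret is at most

$$\min\big\{1,\sqrt{8\Lambda/(\beta n)}\big\}\le\big(8\Lambda/(\beta n)\big)^\gamma\le2b_n.$$

Exploration adds at most $2\beta$ per round in expectation. The first round and the failures of Lemma 1 add at most $4$ in total. Each estimate is used for at most $2n$ rounds, and $b_n\le\sqrt{T/n}\,b_T$. Summing over epochs,

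$$L(T)\le4+2\beta T+12\sum_{n=1,2,4,\dots\le T}nb_n=O(1+\beta T+Tb_T).$$

If $\beta<1$, substituting its value proves the bound. If $\beta=1$, the trivial bound $L(T)\le3T$ suffices. ∎

### A.2. Lower Bound

**Lemma 3.** Let $\rho$ be a distribution on worlds. For each $s$ in its support, let $g_s:\mathcal Z\to[0,1/8]$ satisfy $\mathbb E_{Q_s}g_s\ge\varepsilon>0$. There is a class of at most $|\operatorname{supp}\rho|+1$ feasible instances, with $K=2$ and all thresholds $1/4$, on which every learner has worst-case loss at least

1. $\min\{r/320,\varepsilon T/8\}$ in either protocol, if $\mathbb E_{s\sim\rho}g_s(z)^2\le1/r$ for all $z$;
2. $\varepsilon T/8$ in the arrival protocol, if $\mathbb E_Pg_s^2\le1/(80T)$ for some $s$.

*Proof.* By symmetry assume $P(A=0)\ge1/2$. Decisions are $d\in\{0,1\}$ and rewards are Bernoulli. Let $\mu_\circ(a,z,d)$ be $1/4$ if $d=a$ and $1/2$ otherwise. Let

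$$\mu_s=\mu_\circ-g_s(z)\mathbf 1\{a=d=1\}.$$

Decision $0$ is fair in every instance. Under $\mu_\circ$ every policy is fair, and the regret in round $t$ is $\pi_t(A_t)/4$. Under $\mu_s$, the constraint on $\psi_{s,1}-\psi_{s,0}$ is violated by at least $\varepsilon\pi_t(1)$.

Let $R_\circ$ be the regret under $\mu_\circ$, and suppose it is below the claimed bound. Put $N=\sum_t\pi_t(1)\in[0,T]$. Then $(T/2-\mathbb E_\circ N)/4\le R_\circ\le T/32$, so $\mathbb E_\circ N\ge3T/8$.

Only observations with $a=d=1$ distinguish $\mu_s$ from $\mu_\circ$. One such observation at $z$ contributes

$$\mathrm{kl}\big(\tfrac14,\tfrac14-g_s(z)\big)\le\tfrac{64}7g_s(z)^2\le10g_s(z)^2$$

to the Kullback–Leibler divergence $\mathrm{KL}_s$ between the laws of the interaction.

In case 1, the expected number of these observations under $\mu_\circ$, including audits, is at most $4R_\circ$. The chain rule gives $\mathbb E_\rho\mathrm{KL}_s\le40R_\circ/r\le1/8$. In case 2 it gives $\mathrm{KL}_s\le10T\,\mathbb E_Pg_s^2\le1/8$.

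In both cases Pinsker's inequality yields an $s$ with total variation at most $1/4$. Then $\mathbb E_sN\ge T/8$, and $V(T)\ge\varepsilon T/8$ under $\mu_s$. ∎

The regret and violation terms used here are nonnegative in every round. The lower bounds therefore also hold for $\max\{R,V\}$ with the signed definitions of Chen et al. (2026).

For a distribution $\rho$ on worlds, write $m(z)=(\mathbb E_{s\sim\rho}Q_s(z)^\alpha)^{1/\alpha}$. Hölder's inequality gives $\sum m\le(\sum m^\alpha\nu^{1-\alpha})^{1/\alpha}$ for every design $\nu$. Hence

$$\sum_zm(z)\le\mathrm{Cap}_\alpha(P)^{1/\alpha}.\tag{3}$$

**Proof of Theorem 1(b).** Take $\alpha=2$, and choose $\rho$ to maximize $S=\sum_zm(z)$. First-order optimality gives $\sum_zQ_s^2/m\le S$ for every $s$. Equality holds on the support of $\rho$, because the $\rho$-average of the left side is $S$. The design $m/S$ and (3) now show that $S^2=\mathrm{Cap}_2(P)$.

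Let $\varepsilon=(S^2/T)^{1/3}$ and $g_s=\varepsilon Q_s/(Sm)$. For large $T$ we have $g_s\le1/8$. Also $\mathbb E_{Q_s}g_s=\varepsilon$ on the support of $\rho$, and $\mathbb E_\rho g_s(z)^2=\varepsilon^2/S^2$. Apply Lemma 3 with $r=S^2/\varepsilon^2=\varepsilon T$. ∎

## B. Proofs for Section 4

Write $u=u_\alpha$. For $|q|\le1/2$ define

$$\mathcal L_qf=f''+2qf'+(\alpha-1)(\tfrac14-q^2)f.$$

### B.1. The Design

**Lemma 4.** The function $u$ is $C^2$ and satisfies $\mathcal L_qu\le0$. For each $\xi$, equality holds for some $q(\xi)\in[-\frac12,\frac12]$.

*Proof.* By symmetry take $\xi\ge0$. On $[0,h_1]$, let $w=u'/u=-\frac{\gamma\sqrt\alpha}2\tan(\sqrt\alpha\,\xi/2)$, which lies in $[-\frac{\alpha-1}2,0]$. Differentiation gives $u''/u=-\frac{\alpha-1}4-\frac{w^2}{\alpha-1}$. Therefore

$$\mathcal L_qu=-\frac{u}{\alpha-1}\big(w-(\alpha-1)q\big)^2,$$

which vanishes at $q=w/(\alpha-1)$.

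On $[h_1,\infty)$ we have $u''=u'\le-\frac{\alpha-1}2u(h_1)$ and $u\le u(h_1)$. Hence

$$\mathcal L_qu=(1+2q)\Big(u'+\frac{(\alpha-1)(1-2q)}4u\Big)\le0,$$

with equality at $q=-1/2$. At $h_1$, both formulas give $u=(1+\alpha)^{-\gamma/2}$ and $u'=u''=-\frac{\alpha-1}2u$. ∎

**Proof of Proposition 1.** Fix a prefix with log-odds $\xi$. By Assumption 1 and averaging, $\xi$ and all $\xi_y=\xi+\log(p_1(y)/p_0(y))$ lie in $[-h,h]$, where $u>0$.

For $\lambda\in[0,1]$, put $N(t)=(\lambda t^\alpha+1-\lambda)^{1/\alpha}$ and $G(t)=N(t)\,u(\xi+\log t)$. With $\theta=\lambda t^\alpha/N^\alpha\in[0,1]$, we have $tN'=\theta N$ and $t^2N''=(\alpha-1)\theta(1-\theta)N$. Thus

$$t^2G''(t)=N(t)\,(\mathcal L_{\theta-1/2}u)(\xi+\log t)\le0.$$

Write $v_\lambda=\lambda p_1^\alpha+(1-\lambda)p_0^\alpha$. The ratio $p_1/p_0$ has mean $1$ under $p_0$, so Jensen's inequality gives

$$F(\lambda):=\sum_yv_\lambda(y)^{1/\alpha}u(\xi_y)=\mathbb E_{p_0}G(p_1/p_0)\le G(1)=u(\xi).$$

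At the maximizing $\lambda$, the derivative of $F$ toward either endpoint is nonpositive. This says that $\sum_yp_a^\alpha v_\lambda^{1/\alpha-1}u(\xi_y)\le F(\lambda)$ for $a=0,1$. By (2), for both values of $a$,

$$\sum_yp_a^\alpha\,\nu(y\mid z^{<j})^{1-\alpha}u(\xi_y)^\alpha=F(\lambda)^{\alpha-1}\sum_yp_a^\alpha v_\lambda^{1/\alpha-1}u(\xi_y)\le u(\xi)^\alpha.$$

Apply this for $j=k,\dots,0$ with $a=s_j$. Writing $\xi(z)$ for the final log-odds, we obtain

$$\sum_zQ_s(z)^\alpha\nu(z)^{1-\alpha}u(\xi(z))^\alpha\le1.$$

Finally, $u(\xi(z))\ge u(h)$. ∎

### B.2. Extremal Context Laws

**Construction.** Fix an integer $J$ and let $\delta=h/J$. Let $\mathcal G=\{i\delta:|i|<J\}$ and $p=e^\delta/(1+e^\delta)$. Take $A$ uniform and $W$ constant.

There are $n$ stages. Stage $i$ contains one mediator $M_{i,\xi}\in\{-1,1\}$ for each $\xi\in\mathcal G$. A walk starts at $\xi_0=0$.

- If $\xi_{i-1}=\xi\in\mathcal G$, then $M_{i,\xi}=1$ with probability $p$ in group $1$ and $1-p$ in group $0$. The walk moves to $\xi_i=\xi+\delta M_{i,\xi}$.
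- All other mediators of the stage equal $1$.
- On reaching $\pm h$ the walk is absorbed, and all later mediators equal $1$.

The log-odds of $A=1$ given the profile is $\xi_n\in[-h,h]$, so Assumption 1 holds. There are $k=(2J-1)n$ mediators.

Let $\rho$ draw the labels $s_{i,\xi}$ independently, each equal to $1$ with probability $\lambda(\xi)=\frac12+q(\xi)$. Different steps use different labels. Hence $m(z)$ is the product, over the steps before absorption, of the weights

$$t_+(\xi)=\big(\lambda p^\alpha+(1-\lambda)(1-p)^\alpha\big)^{1/\alpha},\qquad t_-(\xi)=\big(\lambda(1-p)^\alpha+(1-\lambda)p^\alpha\big)^{1/\alpha},$$

where $\lambda=\lambda(\xi)$ and the sign is the direction of the step.

**Proof of Theorem 2.** The upper bound is Proposition 1. For the lower bound, $2p=1+\delta/2+O(\delta^3)$ gives

$$2t_\pm=1\pm q\delta+\tfrac12(\alpha-1)(\tfrac14-q^2)\delta^2+O(\delta^3).$$

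So for any fixed $f\in C^2$, uniformly on $\mathcal G$,

$$t_+f(\xi+\delta)+t_-f(\xi-\delta)=f(\xi)+\tfrac12\delta^2\mathcal L_{q(\xi)}f(\xi)+o(\delta^2).$$

Take $f=u+\zeta\cosh2\xi$ with $\zeta>0$. We have $\mathcal L_q\cosh2\xi\ge4\cosh2\xi-2|\sinh2\xi|\ge2$. By Lemma 4, we can fix $J$ so large that

$$t_+f(\xi+\delta)+t_-f(\xi-\delta)\ge f(\xi)+\zeta\delta^2/2\qquad(\xi\in\mathcal G).\tag{4}$$

Let $e_i$ be the total weight of the paths of length $i$ that have not been absorbed. Iterating (4),

$$\sum_zm(z)f(\xi_n)\ge f(0)+\tfrac12\zeta\delta^2\sum_{i<n}e_i.\tag{5}$$

*Case $h<h_*$.* By (3) and Proposition 1, $\sum m$ is bounded in $n$. So (5) forces $e_n\to0$. Absorbed paths end at $\pm h$, and therefore $\liminf_n\sum m\ge f(0)/f(h)$. Letting $\zeta\to0$ and using (3) gives $\sup\mathrm{Cap}_\alpha\ge u(h)^{-\alpha}$.

*Case $h=h_*$.* The admissible laws include those for every smaller $h$, and $u(h)\to0$ as $h\uparrow h_*$. The supremum is infinite.

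*Case $h>h_*$.* Now $u(h)<0$, so we may choose $\zeta$ with $f(\pm h)<0$. Let $\bar f=\max_{[-h,h]}f$ and $c=\zeta\delta^2/(2\bar f)$. The positive part $f_+$ vanishes at $\pm h$. By (4),

$$t_+f_+(\xi+\delta)+t_-f_+(\xi-\delta)\ge(1+c)f_+(\xi)\qquad(\xi\in\mathcal G).$$

Iteration gives

$$e_n\ge(1+c)^nf(0)/\bar f.\tag{6}$$

Since $\sum m\ge e_n$ and $J$ is fixed, (3) gives exponential growth in $k$. The formulas for $\alpha=2$ follow by substitution. ∎

### B.3. The Packing

**Proof of Proposition 2.** Use the construction that gave (6). From any point of $\mathcal G$, the direct path to $0$ has fewer than $J$ steps and weight at least $(1-p)^J$. By (6) and pigeonholing on the endpoint, there are $c'>0$ and arbitrarily large $n$ for which the set $\mathcal B=\{z:\xi_n=0\}$ satisfies

$$\sum_{z\in\mathcal B}m(z)\ge c'(1+c)^n.\tag{7}$$

Put $w_s(z)=(Q_s(z)/m(z))^{\alpha-1}$. Each step changes $Q_s/m$ by a factor of at most $e^\delta$, so $w_s\le e^{\delta n}$. Also $\mathbb E_\rho w_s(z)^{1/\gamma}=1$ for every $z$. Define

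$$E_s(t)=\{z\in\mathcal B:w_s(z)>t\},\qquad D(t,y)=\rho\{s:Q_s(E_s(t))>y\}.$$

Integrating over level sets twice gives

$$\sum_{\mathcal B}m=\mathbb E_\rho\sum_{\mathcal B}Q_sw_s=\int_0^{e^{\delta n}}\!\!\int_0^1D(t,y)\,dy\,dt.$$

Suppose $D(t,y)\le(ty)^{-1/\gamma}$ for all $t,y$. The inner integral is then at most $\min\{1,\alpha/t\}$, so $\sum_{\mathcal B}m\le1+\alpha\delta n$. This contradicts (7) for large $n$.

We can therefore fix $n$, $t$ and $y\in(0,1)$, depending only on $\eta$ and $\alpha$, with $D(t,y)>(ty)^{-1/\gamma}$. Condition $\rho$ on the event $Q_s(E_s(t))>y$, and call the result $\rho'$. By Markov's inequality, for every $z$,

$$\rho'\{s:z\in E_s(t)\}\le t^{-1/\gamma}/D(t,y)<y^{1/\gamma}.$$

Now run the same walk for $l$ blocks of $n$ stages. Draw the labels $s^1,\dots,s^l$ of the blocks independently from $\rho'$. Let $E_s$ be the event that block $b$ lies in $E_{s^b}(t)$ for every $b$.

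On $E_s$, each block starts and ends at $0$, so $Q_s(E_s)\ge y^l$. By independence of the labels, any fixed profile lies in $E_s$ with probability at most $y^{l/\gamma}$. Choose the least $l\ge1$ with $y^{l/\gamma}\le1/r$. Then $y^l\ge yr^{-\gamma}$ and $k=(2J-1)nl=O_{\eta,\alpha}(\log2r)$. ∎

### B.4. Minimax Exponents

**Proof of Theorem 3.**

*Upper bounds.* In (a), the stated values of $\gamma$ have $h<h_*(\alpha)$. Apply Proposition 1 and Theorem 1(a), noting that $\gamma/(1+\gamma)\le1/3$.

In (b), $(\alpha+1)/(\alpha-1)=(1-3\bar\eta)/\bar\eta$. Since $\bar\eta\le1/6$ and $h_1(\alpha)\ge h_1(2)>1$,

$$h\le\log\frac{1-\bar\eta}{\bar\eta}\le\log\frac{\alpha+1}{\alpha-1}+\log\frac53<h_*(\alpha).$$

So Proposition 1 applies. As $1/(1+\gamma)=1-2\bar\eta$, both terms of Theorem 1(a) are $O_\eta(\Lambda^{1/3}T^{1-2\bar\eta})$.

*The $T^{2/3}$ lower bound.* Take $k=0$, any admissible $P$ and a single world. Apply case 1 of Lemma 3 with $g_s\equiv\varepsilon=T^{-1/3}/8$ and $r=\varepsilon^{-2}$. The loss is at least $T^{2/3}/64$ in both protocols.

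*Lower bound in (a).* The preceding bound covers $\gamma'\ge1/2$. If $\gamma_\eta<\gamma'<1/2$, then $h>h_*(\alpha)$ for $\alpha=1/(1-\gamma')$. Use Proposition 2 with $r=T^{1/(1+\gamma')}$, and case 1 of Lemma 3 with $g_s=\mathbf 1_{E_s}/8$. The loss is

$$\Omega_{\eta,\gamma'}\big(\min\{r,Tr^{-\gamma'}\}\big)=\Omega_{\eta,\gamma'}\big(T^{1/(1+\gamma')}\big),$$

and $|\mathcal F|\le2^{k+1}+1$.

*Lower bound in (b).* Take $A$ uniform and $W$ constant. Let $l=\log2T$, $n=\lceil l^{3/2}\rceil$ and $\delta=l/n$. There are $n$ consecutive pairs of pass/fail mediators, and a failure forces all later mediators to fail.

An individual who reaches a pair fails within it with probability $1-e^{-\delta}$, in either group. In group $0$, a fraction $\eta$ of these failures occurs at the first mediator of the pair. In group $1$, that fraction is $1-\eta$. Every profile then has propensity $\eta$, $1-\eta$ or $1/2$. The event $E$ of passing everything has $P(E)=1/(2T)$.

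Let $s$ use the labels $0,1$ in each pair. In this world a pair is passed with probability

$$\frac{1-\eta+\eta e^{-\delta}}{1-\eta+\eta e^{\delta}}\ge e^{-2\eta\delta-\delta^3/12}.$$

The inequality is Taylor's theorem for $\log(1-\eta+\eta e^x)$, whose third derivative is at most $1/4$ in absolute value. Since $n\delta^3\le1$, we get $Q_s(E)\ge e^{-1/12}(2T)^{-2\eta}$.

Case 2 of Lemma 3 with $g_s=\mathbf 1_E/8$ gives loss $\Omega(T^{1-2\eta})$. Taking the harder of this problem and the $T^{2/3}$ problem completes the proof. ∎
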